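\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Is the Error Floor of General Agnostic Mixtures Unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an agnostic mixture, $k$ parameters are fitted to data by minimizing the soft-min of a base loss, without a generative model. Ghosh \cite{ghosh26} recently analyzed gradient EM for arbitrary strongly convex and smooth base losses. The sample size $n$ in that analysis does not depend on the dimension $d$, but the guarantee stops at an error floor that does not shrink with $n$.

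We ask whether the floor belongs to the algorithm or to the problem. The answer is governed by an explicit index $\Lambda$ of the separation, temperature, condition number $\kappa$ and smallest cluster mass. If $\Lambda<1$, gradient EM with signed weights has no floor: it converges exponentially fast to an error of order $n^{-1/2}$ in every dimension. If $\kappa$ is large, $\Lambda\ge 1+e^{-\kappa/5}$ and a small misspecification is allowed, then no estimator with $o(d)$ samples can even improve on an accurate initialization. Without separation, we determine the floor in excess loss. At inverse temperature $\beta$ it is $(1-O(\kappa^{-1/3}))\,W_k/\beta$, where $W_ke^{W_k}=(k-1)/e$, and it persists up to $n\asymp kd/\log k$.
\end{abstract}

\section{Introduction}
Let $z_i=(x_i,y_i)$, $i\in[n]$, be independent draws from an unknown distribution $\cD$. We wish to fit a list $\bt=(\theta_1,\ldots,\theta_k)$ of $k\ge2$ parameters in $\R^d$. A base loss $F(z;\theta)$ measures the fit of one parameter, and the list is scored by the \emph{soft-min} loss
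\begin{align*}
\ell(\bt;z)&=\sum_{j=1}^k p_j(\bt;z)F(z;\theta_j),\\
p_j(\bt;z)&=\frac{e^{-\beta F(z;\theta_j)}}{\sum_{l}e^{-\beta F(z;\theta_l)}}.
\end{align*}
We write $\cL(\bt)=\E\,\ell(\bt;z)$ for the population loss and $L(\bt)=\frac1n\sum_i\ell(\bt;z_i)$ for the empirical loss. As there is no ground truth, the target is a minimizer $\bt^*$ of $\cL$.

The agnostic formulation was developed for mixed linear regression in \cite{pal22,gm24}. Ghosh \cite{ghosh26} extended it to all strongly convex and smooth base losses, with a contraction bound for gradient EM of the form
\[
\|\theta_j^+-\theta_j^*\|\le \varrho\,\|\theta_j-\theta_j^*\|+\zeta,\qquad \varrho<1 .
\]
The bound requires no relation between $n$ and $d$. However, the floor $\zeta$ stays fixed as $n$ grows. In \cite{gm24,ghosh26} a floor is regarded as unavoidable, by analogy with \cite{bwy17}. The residual in \cite{bwy17} is a sampling error that vanishes as $n\to\infty$, so the analogy does not settle the following question.

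\smallskip
\emph{Can any estimator remove the floor while keeping the sample size independent of the dimension?}
\smallskip

One might expect a positive answer. At $\beta=0$ the problem is strongly convex stochastic optimization, which has dimension-free rates \cite{ssss09}. At $\beta=\infty$ the loss is $\min_jF(z;\theta_j)$, and a subsampling argument again gives a dimension-free rate. We show that between these two ends the answer can be negative, and we locate the separation at which it changes.

The cause is that the soft-min is not monotone in the base losses. Indeed, $\nabla_{\theta_j}\ell=w_j\nabla F(z;\theta_j)$, where
\begin{equation}\label{eq:w}
w_j(\bt;z)=p_j(\bt;z)\big[1-\beta\big(F(z;\theta_j)-\ell(\bt;z)\big)\big].
\end{equation}
The weight $w_j$ is negative when $\theta_j$ fits $z$ poorly. Thus $\theta_j^*$ is rewarded for fitting its own cluster well and also for fitting the other clusters badly. The second task is a convex \emph{maximization}, and its solution can be hidden in high dimension.

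\subsection{Setup}
We use the model of \cite{ghosh26}. Nonnegativity of $F$ is implicit there, and we state it explicitly.

\begin{assumption}[Base loss]\label{asm:F}
For every $z$, the function $F(z;\cdot)$ is nonnegative, $m$-strongly convex and $M$-smooth on $\R^d$. Also, $\E F(z;0)<\infty$. We put $\kappa=M/m$.
\end{assumption}

\begin{assumption}[Geometry and initialization]\label{asm:G}
The loss $\cL$ has a global minimizer $\bt^*$. Up to a null set, the sample space is partitioned into sets $S_1^*,\ldots,S_k^*$, each of probability at least $\pi_{\min}\in(0,1/k]$. For $z\in S_j^*$ and $l\ne j$,
\[
F(z;\theta_j^*)\le\epsilon,\quad \|\nabla F(z;\theta_j^*)\|\le\epsilon_1,\quad F(z;\theta_l^*)>\Delta,
\]
where $\Delta>\epsilon$. The learner is given $\bt^{(0)}$ with $\|\theta_j^{(0)}-\theta_j^*\|\le r$ for all $j$.
\end{assumption}

The initialization condition of \cite{ghosh26} implies ours with $r=c_{\mathsf{ini}}$. We call $\tau=\beta(\Delta-\epsilon)$ the \emph{margin}, and we define
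\[
\omega(t)=\frac{(t-1)e^t-1}{(1+e^t)^2},\qquad
\Lambda(t)=\kappa\,\frac{1-\pi_{\min}}{\pi_{\min}}\,\omega(t).
\]
On $[5,\infty)$ the function $\omega$ is decreasing, and
\begin{equation}\label{eq:omega}
\tfrac34\,te^{-t}\le\omega(t)\le te^{-t}.
\end{equation}
As we will see, $\omega(\tau)$ bounds the size of the negative weights. The index $\Lambda(\tau)$ is therefore the ratio of the largest negative curvature that the other clusters can exert on a parameter to the smallest positive curvature that its own cluster supplies.

\subsection{Summary of Contributions}
The following is an informal account. The precise statements are in Section~\ref{sec:guar}.

\emph{No floor when $\Lambda(\tau)<1$.} We replace the probabilities $p_j$ in gradient EM by the signed weights $w_j$. From a good initialization, the iterates converge exponentially fast to within $O(n^{-1/2})$ of $\bt^*$. No constant depends on $d$ (Theorem~\ref{thm:up}).

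\emph{A floor for every estimator when $\Lambda(\tau)$ exceeds one.} Suppose that $\kappa$ is large and $\Lambda(\tau)\ge1+e^{-\kappa/5}$. We construct instances satisfying both assumptions on which every estimator with $o(d)$ samples has error at least $(1-o(1))r$ (Theorem~\ref{thm:low}). Returning the initialization is then optimal. The transition occurs at
\[
\beta(\Delta-\epsilon)=\log\frac{\kappa}{\pi_{\min}}+\log\log\frac{\kappa}{\pi_{\min}}+O(1).
\]

\emph{The height of the floor without separation.} Let $W_k$ be the positive solution of $W_ke^{W_k}=(k-1)/e$. Thus $W_2\approx0.278$, and $W_k\sim\log k$. If Assumption~\ref{asm:G} is dropped, the best dimension-free guarantee on $\cL(\hat\bt)-\inf\cL$ is $W_k/\beta$, up to a factor $1-O(\kappa^{-1/3})$ that is uniform in $k$ (Theorem~\ref{thm:exact}). This value is attained by an estimator that ignores $\beta$ and minimizes the min-loss.

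\subsection{Other Related Works}
The closest works are \cite{pal22,gm24,ghosh26}, which prove upper bounds. The first two also give Rademacher bounds, and these are dimension-free for bounded linear predictors. Our hard losses are not of that form. They become admissible with the generality introduced in \cite{ghosh26}. For the min-loss with general strongly convex and smooth base losses, \cite{ding24} analyzes seeding and Lloyd-type iterations on a fixed sample.

The soft-min is also called the Boltzmann operator, and its irregular behavior is known in reinforcement learning \cite{al17}. For squared Euclidean distance, He \cite{he24} derived the weights \eqref{eq:w}, observed that they make centroids repel, and built the equilibrium $k$-means algorithm on them. Its convergence is studied there empirically. Algorithm~\ref{alg:sem} is a projected version of that gradient iteration for general losses, and our contribution is its analysis. The constant $W_k$ is familiar from pricing under the logit model \cite{lh11}.

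Random subsets of nearly orthogonal vectors were used by Feldman \cite{feldman16}, following \cite{ssss09}, to show that empirical risk minimization can need $\Omega(d)$ samples in convex problems; see also \cite{bl26}. We borrow this device. Those results concern particular learning rules, and other rules solve the same problems with dimension-free sample size. Our bounds hold for all estimators. To our knowledge, no such lower bound was known for the soft-min target.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\|\bt\|^2=\sum_j\|\theta_j\|^2$, and $[k]=\{1,\ldots,k\}$. The $j$-th coordinate of $\phi$ is $\phi^{(j)}$, and $e_j$ is the $j$-th basis vector. The symbols $c$, $C$ and $O(\cdot)$ refer to universal constants. For $u\in\R^k$ let
\[
B(u)=\frac{\sum_lu_le^{-u_l}}{\sum_le^{-u_l}},
\]
so that $\beta\ell(\bt;z)=B\big((\beta F(z;\theta_l))_{l}\big)$. Adding a constant to every coordinate of $u$ adds the same constant to $B(u)$. For a finite set $A$ of vectors, $K_A=\conv(\{0\}\cup A)$.

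\section{Main Results: Algorithm and Theoretical Guarantees}
We describe the signed iteration first, and then state the upper and lower bounds.

\subsection{Algorithm}
Ordinary gradient EM holds the probabilities $p_j$ fixed while it differentiates. It is therefore gradient descent on the average of $-\beta^{-1}\log\sum_je^{-\beta F(z;\theta_j)}$, whose minimizers in general differ from $\bt^*$. Algorithm~\ref{alg:sem} descends $L$ itself. Here $\Pi_j$ is the projection onto the ball of radius $r$ around $\theta_j^{(0)}$.

\begin{algorithm}[H]
\caption{Signed Gradient EM}\label{alg:sem}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{z_i\}_{i=1}^n$, $\bt^{(0)}$, radius $r$, step size $\gamma$
\FOR{$t=0,\ldots,T-1$}
\STATE Compute $w_{ij}=w_j(\bt^{(t)};z_i)$ from \eqref{eq:w} for all $i,j$
\STATE For all $j\in[k]$, set
\[
\theta_j^{(t+1)}=\Pi_j\Big(\theta_j^{(t)}-\frac\gamma n\sum_{i=1}^nw_{ij}\nabla F(z_i;\theta_j^{(t)})\Big)
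\]
\ENDFOR
\STATE \textbf{Output:} $\bt^{(T)}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}\label{sec:guar}
The margin that remains valid throughout the initialization balls is
\[
\tau_r=\tau-\beta r\sqrt{8M}\,(\sqrt\Delta+\sqrt\epsilon).
\]

\begin{theorem}[Removing the floor]\label{thm:up}
Suppose that Assumptions~\ref{asm:F} and~\ref{asm:G} hold, $\tau_r\ge5$ and $\Lambda_r:=\Lambda(\tau_r)<1$. Put
\begin{align*}
\mu&=\tfrac12m\pi_{\min}(1-\Lambda_r),\qquad H=2M+16m\beta\Delta\Lambda_r,\\
\sigma&=2\epsilon_1+(k-1)\tau e^{-\tau}\sqrt{2M\Delta}.
\end{align*}
Let $0<\gamma\le1/H$ and $\delta\in(0,1)$. With probability at least $1-\delta-k\exp(-\pi_{\min}(1-\Lambda_r)^2n/32)$, Algorithm~\ref{alg:sem} satisfies, for all $T$,
\[
\|\bt^{(T)}-\bt^*\|\le(1-\gamma\mu)^{T/2}r\sqrt k+\frac{\sigma}{\mu}\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.
\]
\end{theorem}

If $\tau>5$ and $\Lambda(\tau)<1$, the theorem applies for every sufficiently small $r$. To state the converse, let
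\[
\bar r=\min\big\{\epsilon_1/m,\ \sqrt{2\epsilon/m}\big\}.
\]
In the lower bounds, an estimator is any possibly randomized function of the sample. It knows $F$ and all the parameters.

\begin{theorem}[The floor is unavoidable]\label{thm:low}
There are universal constants $\kappa_0,C$ with the following property. Let $\kappa\ge\kappa_0$, $\tau\ge5$ and $\Lambda(\tau)\ge1+e^{-\kappa/5}$, and let
\begin{equation}\label{eq:r}
0<r^2\le\min\Big\{\frac{\Delta-\epsilon}{M},\ \bar r^2-\frac{C\log(\kappa/\pi_{\min})}{\beta m\kappa^2}\Big\}.
\end{equation}
For every $\alpha\in(0,1)$ there is $c_*>0$, independent of $n$ and $d$, such that whenever $1\le n\le c_*d$ there are a base loss $F$ and an initialization $\bt^{(0)}$ for which the following holds. For every estimator $\hat\bt$, some $\cD$ satisfying Assumptions~\ref{asm:F} and~\ref{asm:G} gives
\[
\min_{l\in[k]}\|\hat\theta_l-\theta_1^*\|\ge(1-\alpha)r
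\]
with probability at least $1-\alpha$. Assumption~\ref{asm:G} and this inequality hold simultaneously for all global minimizers $\bt^*$, labeled to match $\bt^{(0)}$.
\end{theorem}

We now drop Assumption~\ref{asm:G}. Define the minimax excess loss
\[
\mathcal E(n,d)=\sup_F\,\inf_{\hat\bt}\,\sup_{\cD}\,\Big[\E\,\cL(\hat\bt)-\inf_{\bt}\cL(\bt)\Big].
\]
Here Assumption~\ref{asm:F} is in force, and we fix the scale by requiring each $F(z;\cdot)$ to have its minimizer in the unit ball.

\begin{theorem}[Height of the floor]\label{thm:exact}
(a) For all $d$ and all $n\ge2$,
\[
\mathcal E(n,d)\le\frac{W_k}{\beta}+CkM\kappa^4n^{-1/3}.
\]
(b) If $\beta m\ge W_k$, $d\ge C(k+\log k\log\kappa)$ and $n\le ckd/\log k$, then
\[
\mathcal E(n,d)\ge\big(1-28\kappa^{-1/3}\big)\frac{W_k}{\beta}.
\]
In particular, if $\beta m\ge W_k$, then
\[
\lim_{M\to\infty}\,\lim_{n\to\infty}\,\sup_d\,\mathcal E(n,d)=W_k/\beta .
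\]
\end{theorem}

The proofs are in Section~\ref{sec:proofs}, after the references.

\begin{remark}[Sharpness]
For $\kappa\ge\kappa_0$, $\tau>5$ and small $r$ satisfying \eqref{eq:r}, Theorems~\ref{thm:up} and~\ref{thm:low} leave only the window $1\le\Lambda(\tau)<1+e^{-\kappa/5}$. This holds for every $k$ and $\pi_{\min}$.
\end{remark}

\begin{remark}[Condition \eqref{eq:r}]
A restriction involving $\bar r$ is necessary. By strong convexity, the minimizer of $F(z;\cdot)$ for a single $z\in S_j^*$ lies within $\bar r$ of $\theta_j^*$. When $\bar r^2\le(\Delta-\epsilon)/M$ and the term subtracted in \eqref{eq:r} is small compared with $\bar r^2$, we may take $r\approx\bar r$. Then $o(d)$ samples do no better than one sample per cluster.
\end{remark}

\begin{remark}[The signs are needed]
Take $k=2$, $d=1$ and $F=\frac12(\theta-y)^2$, with $y$ uniform on $\{\pm1\}$. Each component of a fixed point of ordinary gradient EM is a weighted average of $\pm1$, so it lies in $[-1,1]$. For large $\beta$ the components of $\bt^*$ are close to $\pm1$, and stationarity together with Lemma~\ref{lem:B}(a) gives $|\theta_j^*|>1$. Hence ordinary gradient EM is biased even where Theorem~\ref{thm:up} applies.
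\end{remark}

\begin{remark}[Sample size]
The competing list in Theorem~\ref{thm:exact}(b) has all its components in the unit ball. By a standard covering argument, minimizing $L$ over such lists competes with them at rate $\sqrt{kd/n}$, up to logarithms and a factor depending on $M$. The range $n\lesssim kd/\log k$ is therefore nearly optimal in $k$ and $d$ for such competitors.
\end{remark}

\subsection{Proof Sketch}
When one base loss is well below the others, $B$ is locally convex (Lemma~\ref{lem:B}). The curvature of $L$ in the block $\theta_j$ is then at least about $m\pi_{\min}-M(1-\pi_{\min})\omega(\tau)$. This depends on the sample only through the $k$ cluster counts, which gives Theorem~\ref{thm:up}.

For Theorem~\ref{thm:low} we plant a direction $v$ along which the first cluster has curvature $m$ and all other clusters have curvature nearly $M$. When $\Lambda$ exceeds one, moving $\theta_1$ along $v$ lowers the loss. We hide $v$ among $e^{\Omega(d)}$ decoy directions with random curvatures. The main work is to identify the \emph{global} minimizers of this nonconvex loss, since Assumption~\ref{asm:G} must be verified at them. Conditioning on the decoys reduces this to a problem whose dimension does not depend on $d$.

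For Theorem~\ref{thm:exact} we give every component its own hidden direction. A list that uses these directions has loss near zero. Without them, Jensen's inequality shows that the loss is at least about $W_k/\beta$, which is also the largest possible gap between the soft-min and the min.

\subsection{Conclusion and Open Problems}
For general base losses, the soft-min target can be learned with dimension-free sample size above an explicit margin, and in the worst case it cannot be learned below that margin.

Our lower bounds require a large condition number. We do not know the height of the floor for small $\kappa$, or when it first becomes positive. The constant $c_*$ in Theorem~\ref{thm:low} comes from a compactness argument, and its dependence on $\Lambda-1$ is also open.

\newpage
\section{Proofs of the Theorems}\label{sec:proofs}
\emph{Shorthand:} We write $\pi=\pi_{\min}$ and $W=W_k$. The lemmas are collected in Section~\ref{sec:aux}. We also use three standard facts.
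\begin{itemize}
\item A nonnegative $M$-smooth function satisfies $\|\nabla F\|^2\le2MF$, so $\sqrt F$ is $\sqrt{M/2}$-Lipschitz.
\item For a closed convex set $K$, the function $\frac12\dist(\cdot,K)^2$ is convex and $1$-smooth.
\item If $X\sim\mathrm{Bin}(s,p)$, then $\E[1/(X+1)]\le1/((s+1)p)$.
\end{itemize}
The lower bounds use finite sample spaces, which can be identified with finite sets of pairs $(x,y)$.

\subsection{Proof of Theorem~\ref{thm:up}}
Let $\Theta$ be the product of the $k$ initialization balls. It contains $\bt^*$. Fix $z\in S_j^*$ and $\bt\in\Theta$, and write $F_l=F(z;\theta_l)$ and $t_l=\beta(F_l-F_j)$. Since $\|\theta_l-\theta_l^*\|\le2r$,
\[
\sqrt{F_j}\le\sqrt\epsilon+r\sqrt{2M},\qquad \sqrt{F_l}\ge\sqrt\Delta-r\sqrt{2M}
\]
for $l\neq j$. As $\tau_r>0$, the first bound is smaller than the second. Hence $F_j\le\Delta$, and squaring gives $t_l\ge\tau_r$ for $l\ne j$.

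Since $k-1\le(1-\pi)/\pi$, we have $(k-1)\omega(\tau_r)\le\Lambda_r/\kappa$. By \eqref{eq:omega},
\[
\chi:=(k-1)\tau_re^{-\tau_r}\le\frac{4\Lambda_r}{3\kappa}\le\frac43 .
\]
So Lemma~\ref{lem:B} applies. It gives $1\le w_j\le2$, and $-\omega(\tau_r)\le w_l<0$ for $l\ne j$.

\emph{Curvature.} Along a segment of $\Theta$ with direction $\mathbf h=(h_1,\ldots,h_k)$, the derivative of $\ell$ is Lipschitz. Almost everywhere on the segment,
\[
\ell''=\sum_lw_lF_l''+\beta\,v^\top(\nabla^2B)\,v,
\]
where $v_l=\langle\nabla F_l,h_l\rangle$ and $m\|h_l\|^2\le F_l''\le M\|h_l\|^2$. Lemma~\ref{lem:B}(b) yields
\begin{equation}\label{eq:lowcurv}
\ell''\ge m\|h_j\|^2-M\omega(\tau_r)\sum_{l\ne j}\|h_l\|^2 .
\end{equation}
For an upper bound, note that $\beta v_l^2\le2M(\beta\Delta+t_l)\|h_l\|^2$ and $5\le\tau_r\le\beta\Delta$. The function $te^{-t}(\beta\Delta+t)$ decreases on $[5,\infty)$, and $e^{-t}(\beta\Delta+t)\le\beta\Delta$ for $t\ge0$. Therefore, with $\bar v=\sum_lp_lv_l$,
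\begin{align*}
\beta\sum_{l\ne j}t_le^{-t_l}v_l^2&\le4M\beta\Delta\chi\|\mathbf h\|^2,\\
\beta\bar v^2\le\beta\sum_lp_lv_l^2&\le2M\beta\Delta\|\mathbf h\|^2 .
\end{align*}
Using Lemma~\ref{lem:B}(b) and $(v_l-\bar v)^2\le2v_l^2+2\bar v^2$, we get
\[
\ell''\le(2M+12M\beta\Delta\chi)\|\mathbf h\|^2\le H\|\mathbf h\|^2 .
\]

Let $\hat\pi_j$ be the fraction of the sample in $S_j^*$. By the Chernoff bound, $\hat\pi_j\ge\pi-\pi(1-\Lambda_r)/4$ for all $j$, except with probability $k\exp(-\pi(1-\Lambda_r)^2n/32)$. Average \eqref{eq:lowcurv} over the sample. The coefficient of $\|h_j\|^2$ is $m\hat\pi_j-M\omega(\tau_r)(1-\hat\pi_j)$. This affine function of $\hat\pi_j$ equals $2\mu$ at $\pi$ and has slope in $(0,2m]$, so it is at least $\mu$. Thus
\[
\mu\|\mathbf h\|^2\le L''\le H\|\mathbf h\|^2\quad\text{on }\Theta .
\]

\emph{Optimization error.} Let $\tilde\bt$ minimize $L$ over $\Theta$. The update $\bt^+$ of $\bt$ minimizes over $\Theta$ the function
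\[
Q(\cdot)=L(\bt)+\langle\nabla L(\bt),\cdot-\bt\rangle+\tfrac1{2\gamma}\|\cdot-\bt\|^2 .
\]
The curvature bounds give
\begin{align*}
L(\tilde\bt)&\le Q(\bt^+)\le Q(\tilde\bt)-\tfrac1{2\gamma}\|\bt^+-\tilde\bt\|^2,\\
Q(\tilde\bt)&\le L(\tilde\bt)+\tfrac{1-\gamma\mu}{2\gamma}\|\bt-\tilde\bt\|^2 .
\end{align*}
So $\|\bt^+-\tilde\bt\|^2\le(1-\gamma\mu)\|\bt-\tilde\bt\|^2$. Also $\|\bt^{(0)}-\tilde\bt\|\le r\sqrt k$.

\emph{Statistical error.} Strong convexity and the optimality of $\tilde\bt$ give $\|\tilde\bt-\bt^*\|\le\|\nabla L(\bt^*)\|/\mu$. At $\bt^*$, for $z\in S_j^*$ and $l\ne j$, we have $t_l\ge\tau$ and
\[
|w_l|\,\|\nabla F_l\|\le t_le^{-t_l}\sqrt{2M(\epsilon+t_l/\beta)}\le\tau e^{-\tau}\sqrt{2M\Delta}.
\]
Hence $\|\nabla\ell(\bt^*;z)\|\le\sigma$. The same estimates bound the gradient uniformly in $z$ near $\bt^*$, so we may differentiate under the expectation. This gives $\E\nabla\ell(\bt^*;z)=\nabla\cL(\bt^*)=0$, and so $\E\|\nabla L(\bt^*)\|\le\sigma/\sqrt n$. By McDiarmid's inequality,
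\[
\|\nabla L(\bt^*)\|\le\sigma\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n
\]
with probability at least $1-\delta$. The triangle inequality completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}
Replacing $F(z;\theta)$ by $\beta F(z;\theta/\sqrt{\beta m})$, we may assume $\beta=m=1$ and $M=\kappa$. Throughout, $\kappa_0$ is taken sufficiently large. Put $\rho=(1-\alpha/4)r$, so that $\kappa\rho^2\le\tau$. The cluster masses will be $\pi_1=\pi$ and
\[
\pi_j=q:=\frac{1-\pi}{k-1}\ge\frac1k\qquad(j\ge2).
\]

\emph{Step 1: a critical table of losses.} For $t\ge\tau$ let $a^2=t-\kappa\rho^2/2\in[t/2,t]$. Define a $k\times k$ matrix $u^\circ$, with rows for clusters and columns for components, by
\begin{gather*}
u^\circ_{11}=\rho^2/2,\qquad u^\circ_{1l}=\kappa a^2/4,\\
u^\circ_{j1}=t,\qquad u^\circ_{jj}=0,\qquad u^\circ_{jl}=(1+\kappa/4)a^2,
\end{gather*}
where $j,l\ge2$, and $l\ne j$ in the last entry. Let $(w_{jl})_l$ be the gradient of $B$ at row $j$.

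Let $t_0\ge\tau$ solve $\Lambda(t_0)=1+e^{-\kappa/5}$. For $t\ge t_0$ we have $\Lambda(t)\le2$, so \eqref{eq:omega} gives
\begin{equation}\label{eq:tlarge}
te^{-t}\le6\pi/\kappa,\qquad \max\{k,\kappa,1/\pi\}\le e^t .
\end{equation}
In particular $t\ge\log\kappa_0$ is large. Put $\iota=e^{-\kappa t/20}$. By \eqref{eq:tlarge}, the product of $\iota$ with any fixed polynomial in $k,\kappa,t,1/\pi$ is uniformly small.

For $l\ge2$ and $j\ne l$, the gap $u^\circ_{jl}-u^\circ_{jj}$ is at least $\kappa t/10$, and $(\kappa t/10)e^{-\kappa t/10}\le\iota/k$. By Lemma~\ref{lem:B}(a), all off-diagonal weights are negative, $w_{jj}\ge1$, and
\begin{equation}\label{eq:far}
|w_{jl}|\le\iota/k\qquad(l\ge2,\ j\ne l).
\end{equation}
Thus $w_{11}=1+O(\iota)$. In a row $j\ge2$, the soft-min probability of column $1$ is $(1+O(\iota))/(1+e^t)$, and $B=t/(1+e^t)+O(\iota)$. Hence $w_{j1}=-\omega(t)(1+O(\iota))$. Define
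\[
P_l=\pi w_{1l},\qquad P_l'=q\sum_{j\ge2}w_{jl}.
\]
The ratio $\kappa|P_1'|/P_1=\Lambda(t)(1+O(\iota))$ is continuous in $t$. It exceeds $1$ at $t_0$, because $\iota\le e^{-\kappa/4}$, and it tends to $0$ as $t\to\infty$. We fix $t>t_0$ such that
\begin{equation}\label{eq:crit}
P_1=\kappa|P_1'| .
\end{equation}
Then $\Lambda(t)\ge1/2$, so $t=O(\log(\kappa/\pi))$. With $C$ large in \eqref{eq:r}, we obtain
\begin{equation}\label{eq:slack}
\min\{\epsilon_1^2,2\epsilon\}\ge r^2+6t/\kappa^2 .
\end{equation}

\emph{Step 2: the visible losses.} In $\R^k$ put $\phi_1^\circ=0$ and $\phi_j^\circ=ae_j$ for $j\ge2$. Let
\begin{align*}
\bar f_1(\phi)&=\tfrac\kappa4\|\phi\|^2,\\
\bar f_j(\phi)&=(\phi^{(j)}-a)^2+\tfrac\kappa4\sum_{i\ne j}(\phi^{(i)})^2\qquad(j\ge2).
\end{align*}
We make the points $\phi_l^\circ$ stationary by local corrections:
\begin{align*}
f_l(\phi)&=\bar f_l(\phi)+\langle b_l,\phi-\phi_l^\circ\rangle\Big(1-\frac{\|\phi-\phi_l^\circ\|^2}{a^2}\Big)_+^3,\\
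b_l&=-\frac1{\pi_lw_{ll}}\sum_{j\ne l}\pi_jw_{jl}\nabla\bar f_j(\phi_l^\circ).
\end{align*}
The points $\phi_l^\circ$ are at least $a$ apart. So the corrections change no value at these points, and they change the gradient of $f_l$ at only one of them, where $\nabla f_l(\phi_l^\circ)=b_l$. Consequently,
\[
Q_l:=\sum_j\pi_jw_{jl}f_j\quad\text{satisfies}\quad\nabla Q_l(\phi_l^\circ)=0 .
\]
By \eqref{eq:crit}, $\|b_1\|\le2a/\kappa$. By \eqref{eq:far}, $\|b_l\|\le\iota\kappa a\le\pi a/\kappa$ for $l\ge2$. Each correction is $C^2$, with absolute value at most $a\|b_l\|$ and Hessian norm $O(\|b_l\|/a)\le1$. Therefore
\begin{gather}
I\preceq\nabla^2f_j\preceq\kappa I,\qquad\nabla^2f_1\succeq(\kappa/2-1)I,\label{eq:hess}\\
f_j(\phi)\ge\bar f_j(\phi)-2t/\kappa\ge\|\phi-\phi_j^\circ\|^2-2t/\kappa.\label{eq:grow}
\end{gather}
Strong convexity also gives $0\ge\min f_j\ge-\|b_j\|^2/2$. Hence
\begin{equation}\label{eq:minf}
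\min f_j\ge-2t/\kappa^2,\qquad\sum_j\pi_j\min f_j\ge-\pi t/\kappa .
\end{equation}

\emph{Step 3: an auxiliary problem.} Consider variables $(\phi_l,h_l,h_l')_{l\in[k]}$ with $\phi_l\in\R^k$ and $0\le h_l\le h_l'\le\kappa h_l$. Set
\[
u_{1l}=f_1(\phi_l)+h_l,\qquad u_{jl}=f_j(\phi_l)+h_l'\quad(j\ge2),
\]
and $\Phi=\sum_j\pi_jB(u_{j1},\ldots,u_{jk})$. The \emph{reference point} has $\phi_l=\phi_l^\circ$ for all $l$, $(h_1,h_1')=(\rho^2/2,\kappa\rho^2/2)$, and $h_l=h_l'=0$ for $l\ge2$. It produces the matrix $u^\circ$. Call its value $\Phi^\circ$.

We claim that, up to relabeling the components, the reference point is the unique minimizer of $\Phi$, and every minimizing sequence converges to it.

First, \eqref{eq:tlarge} gives
\[
\Phi^\circ\le\pi\rho^2/2+te^{-t}+\iota<\pi t/\kappa .
\]
Consider any point with $\Phi\le\pi t/\kappa$. Since $B\ge\min$ and $\pi_j\ge\pi$, \eqref{eq:minf} shows that every row $j$ has an entry $u_{jl}\le2t/\kappa$. For that entry, \eqref{eq:grow} gives $\|\phi_l-\phi_j^\circ\|^2\le4t/\kappa<a^2/4$. Different rows therefore use different columns, and we relabel so that row $j$ uses column $j$. All variables are now bounded, so this sublevel set is compact. Using \eqref{eq:grow} again,
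\begin{align*}
u_{j1}-u_{jj}&\ge\frac{a^2}4-\frac{4t}\kappa\ge\frac t{10}&&(j\ge2),\\
u_{jl}-u_{jj}&\ge\frac{\kappa a^2}{16}-\frac{4t}\kappa\ge\frac{\kappa t}{40}&&(l\ge2,\ l\ne j).
\end{align*}
For each row these inequalities define a region covered by Lemma~\ref{lem:B}, and the corresponding row of $u^\circ$ lies in it. Bound $B$ from below by its tangent plane at that row, and use \eqref{eq:crit}:
\begin{align*}
\Phi-\Phi^\circ\ge{}&\sum_l\big[Q_l(\phi_l)-Q_l(\phi_l^\circ)\big]+|P_1'|(\kappa h_1-h_1')\\
&+\sum_{l\ge2}(P_lh_l+P_l'h_l').
\end{align*}
By \eqref{eq:far}, \eqref{eq:crit} and \eqref{eq:hess}, we have $\nabla^2Q_1\succeq P_1(\kappa/2-2)I$. For $l\ge2$,
\[
\nabla^2Q_l\succeq(q-\kappa\iota)I,\qquad P_lh_l+P_l'h_l'\ge(q-2\iota)h_l' .
\]
Every term on the right of the tangent bound is thus nonnegative, and $\Phi\ge\Phi^\circ$.

Equality forces $\phi_l=\phi_l^\circ$ for all $l$, $h_1'=\kappa h_1$, and $h_l=h_l'=0$ for $l\ge2$. By the strictness in Lemma~\ref{lem:B}(b), it also forces the second rows of $u$ and $u^\circ$ to differ by a constant vector. Since $u_{22}=u_{22}^\circ$, we get $u_{21}=t$, that is, $h_1'=\kappa\rho^2/2$. This proves uniqueness, and compactness gives the rest of the claim.

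\emph{Step 4: the hard distributions.} Let $\eta>0$ be small. By Lemma~\ref{lem:pack}, choose $V\subset\R^{d-k}$ consisting of $N=\lfloor e^{\eta^2(d-k)/4}\rfloor$ unit vectors with pairwise inner products at most $\eta$. A data point is a pair $z=(j,A)$ with $j\in[k]$ and $A\subseteq V$. For $\theta=(\phi,\xi)\in\R^k\times\R^{d-k}$, define
\begin{align*}
g_A(\xi)&=\tfrac12\|\xi\|^2+\tfrac{\kappa-1}2\dist(\xi,\rho K_A)^2,\\
F(z;\theta)&=f_j(\phi)+g_A(\xi)+\epsilon-\nu-u_{jj}^\circ,
\end{align*}
where $0<\nu<\min\{t-\tau,t/\kappa^2\}$ is fixed. This loss is $1$-strongly convex and $\kappa$-smooth. It is nonnegative by \eqref{eq:slack} and \eqref{eq:minf}.

For $v\in V$, the distribution $\cD_v$ draws $j$ with probability $\pi_j$ and, independently, a uniformly random $A'\subseteq V\setminus\{v\}$. It sets $A=A'\cup\{v\}$ if $j=1$, and $A=A'$ otherwise.

Given $\bt$ and $A'$, put $h_l=g_{A'\cup\{v\}}(\xi_l)$ and $h_l'=g_{A'}(\xi_l)$. Then
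\begin{equation}\label{eq:sand}
\tfrac12\|\xi_l\|^2\le h_l\le h_l'\le\tfrac\kappa2\|\xi_l\|^2 .
\end{equation}
So these values are feasible in Step 3, and $\cL(\bt)$ equals $\E_{A'}\Phi$ plus a constant.

Let $\theta_1^\circ=(0,\rho v)$ and $\theta_l^\circ=(\phi_l^\circ,0)$ for $l\ge2$. Below, $o(1)$ tends to zero with $\eta$, uniformly in $d$, $V$, $v$ and $A'$. By Lemma~\ref{lem:pack}, $\bt^\circ$ produces the reference point, except for an $o(1)$ change in $h_1'$.

Any $\bt$ with $\cL(\bt)\le\cL(\bt^\circ)$ therefore has $\Phi\le\Phi^\circ+o(1)$ for some $A'$. By Step 3, after relabeling, its auxiliary variables for this $A'$ are within $o(1)$ of the reference point. Now \eqref{eq:sand} gives $\|\xi_l\|=o(1)$ for $l\ge2$ and $\|\xi_1\|=\rho+o(1)$. The values of $h_1$ and $h_1'$ then imply
\begin{align*}
\dist(\xi_1,\rho K_{A'\cup\{v\}})&=o(1),\\
\dist(\xi_1,\rho K_{A'})&=\rho+o(1).
\end{align*}
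Write the point of $\rho K_{A'\cup\{v\}}$ nearest to $\xi_1$ as $\rho(\lambda v+(1-\lambda)v')$, with $v'\in K_{A'}$ and $\lambda\in[0,1]$. It is within $\lambda\rho$ of $\rho(1-\lambda)v'\in\rho K_{A'}$. Hence $\lambda=1-o(1)$, and $\|\bt-\bt^\circ\|=o(1)$.

In particular this sublevel set of $\cL$ is compact. Global minimizers exist, and after relabeling all of them are within $o(1)$ of $\bt^\circ$.

\emph{Step 5: checking Assumption~\ref{asm:G}.} Let $S_j^*$ consist of the points with label $j$. For such a point in the support of $\cD_v$, and $l\ne j$,
\begin{gather*}
F(z;\theta_j^\circ)=\epsilon-\nu,\qquad F(z;\theta_l^\circ)\ge\epsilon-\nu+t-o(1),\\
\|\nabla F(z;\theta_j^\circ)\|^2\le\rho^2+4t/\kappa^2 .
\end{gather*}
We have $\epsilon-\nu+t>\epsilon+\tau=\Delta$, and $\rho^2+4t/\kappa^2<\epsilon_1^2$ by \eqref{eq:slack}. The slack in these inequalities does not depend on $\eta$ or $d$. Since $\sqrt F$ and $\nabla F$ are Lipschitz, the three required inequalities hold at every global minimizer once $\eta$ is small.

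Fix such an $\eta\le\alpha/4$, small enough that also $\|\bt^*-\bt^\circ\|\le\alpha r/4$. The initialization $\theta_l^{(0)}=(\phi_l^\circ,0)$ does not depend on $v$, and it is within $\rho+\alpha r/4=r$ of $\theta_l^*$.

\emph{Step 6: the direction cannot be found.} Suppose that $\hat\theta_l=(\hat\phi_l,\hat\xi_l)$ is within $(1-\alpha)r$ of $\theta_1^*$ for some minimizer. Then
\[
\|\hat\xi_l-\rho v\|\le(1-3\alpha/4)r\le(1-\alpha/2)\rho .
\]
So the cosine of the angle between $\hat\xi_l$ and $v$ is at least $\sqrt{3\alpha/4}$. If $s$ vectors of $V$ have this property, the squared norm of their sum lies between $3\alpha s^2/4$ and $s+\eta s^2$, whence $s\le2/\alpha$. Any fixed output thus succeeds for at most $2k/\alpha$ choices of $v$.

Draw $v$ uniformly from $V$. Given the sample $(j_i,A_i)_{i\le n}$, the vector $v$ is uniform on the set of those vectors that belong to $A_i$ exactly when $j_i=1$. The size $X$ of this set is distributed as $1+\mathrm{Bin}(N-1,2^{-n})$. The average probability of success is therefore at most
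\[
\frac{2k}\alpha\,\E\frac1X\le\frac{2k}{\alpha}\,\frac{2^n}N .
\]
This is at most $\alpha$ when $1\le n\le c_*d$ and $c_*$ is small enough. Some $v$ has success probability at most the average.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}
\emph{Part (a).} Let $\cL_{\min}(\bt)=\E\min_jF(z;\theta_j)$. Lemma~\ref{lem:gap} gives $\cL_{\min}\le\cL\le\cL_{\min}+W/\beta$, so it suffices to learn $\cL_{\min}$. We use the subsample-and-partition method of \cite{iki94,pal22}, without optimizing its rate.

Let $s=\lfloor n^{1/3}\rfloor$. For each of the $k^s$ assignments of the first $s$ samples to $k$ parts, minimize the average base loss on every part, taking $0$ for an empty part. Return the resulting list that has the smallest average min-loss on the other $n-s$ samples.

Any average of base losses has gradient norm at most $M$ at $0$, so its minimizer has norm at most $\kappa$. On the ball of radius $\kappa$ we have $\|\nabla F\|\le2M\kappa$ and $0\le F(z;\cdot)-\min F(z;\cdot)\le2M\kappa^2$.

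Fix any competitor $\bt$. Partition the sample space into cells $S_j$ according to its best component, breaking ties by index. For each cell of positive probability, let $\bar\theta_j$ minimize $\E[F(z;\cdot)\mid S_j]$. One candidate $\tilde\bt$ comes from this partition. Let $s_j$ be the number of the first $s$ samples in $S_j$.

The gradients of these samples at $\bar\theta_j$ are conditionally independent and centered. Strong convexity therefore gives
\[
\E\big[\|\tilde\theta_j-\bar\theta_j\|^2\,\big|\,s_j\big]\le8\kappa^4/(s_j+1),
\]
and this also holds when $s_j=0$. By smoothness and the binomial bound,
\[
\E\,\cL_{\min}(\tilde\bt)\le\cL_{\min}(\bt)+4kM\kappa^4/s .
\]
By Hoeffding's inequality, selection among the $k^s$ candidates adds $O(M\kappa^2\sqrt{s\log k/n})$ in expectation. This proves (a).

\smallskip
\emph{Part (b).} Put $\alpha=2\kappa^{-1/3}$. We may assume $\alpha\le1/14$, since otherwise the claim is trivial. Set
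\[
t=\frac{1+W}{1+2\alpha},\qquad R=\frac{4t}{\alpha^2}.
\]
As $W\ge W_2>0.278$, we have $t\le4.6W$.

\emph{Step 1: the loss.} By Lemma~\ref{lem:pack}, choose unit vectors in $\R^{d-k}$ with pairwise inner products at most $1/2$, divided into disjoint groups $V_1,\ldots,V_k$ of size $N=\lfloor e^{(d-k)/16}/k\rfloor$. Let $V$ be their union, and let $\Sigma\subset\R^k$ be the probability simplex. For $z=(j,A)$ with $A\subseteq V$, define
\begin{align*}
f_z(\phi,\xi)={}&t(1-\phi^{(j)})+\frac{t^2}{2R}+\frac{\alpha t}2\big(\|\phi\|^2+\|\xi\|^2\big)\\
&+\frac R2\dist(\phi,\Sigma)^2+\frac R2\dist(\xi,K_A)^2 .
\end{align*}
This function is $\alpha t$-strongly convex and $(\alpha t+R)$-smooth, and $1+R/(\alpha t)=1+\kappa/2\le\kappa$. If $\bar\phi$ is the projection of $\phi$ onto $\Sigma$, then
\begin{equation}\label{eq:fl}
f_z(\phi,\xi)\ge t(1-\bar\phi^{(j)})+\frac R2\Big(\dist(\phi,\Sigma)-\frac tR\Big)^2 .
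\end{equation}
In particular $f_z\ge0$, and $f_z\ge t$ whenever $\dist(\phi,\Sigma)>\alpha$. The minimizer of $f_z$ has $\xi=0$ and value at most $f_z(e_j,0)<t$, so its norm is at most $1+\alpha$.

Take $F(z;\theta)=\beta^{-1}f_z(\theta/b)$ with $b^2=\alpha t/(\beta m)$. Since $\beta m\ge W$, we have $b^2\le1/2$, and $F$ is admissible. From now on we work with $f_z$ and $\beta=1$, which multiplies all losses by $\beta$.

Let $\cD_0$ draw $j$ uniformly and, independently, put each vector of $V$ into $A$ with probability $1/k$. For $\mathbf v=(v_1,\ldots,v_k)\in V_1\times\cdots\times V_k$, let $\cD_{\mathbf v}$ do the same, except that $v_l\in A$ exactly when $j=l$.

\emph{Step 2: the optimum is small.} Under $\cD_{\mathbf v}$ take $\theta_l=(e_l,v_l)$. On a point with label $j$, component $j$ has loss $\alpha t(1+\alpha/8)\le5\alpha W$. By Lemma~\ref{lem:pack}, the loss of every other component is larger by at least
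\[
\Gamma:=R/8\ge\frac{7(1+W)}{16\alpha^2}\ge2(1+W).
\]
Since $k-1=We^{1+W}$, the soft-min exceeds the min by at most
\[
(k-1)\Gamma e^{-\Gamma}\le W\Gamma e^{-\Gamma/2}\le8W/\Gamma\le2\alpha W .
\]
Hence $\inf\cL\le7\alpha W$ under every $\cD_{\mathbf v}$.

\emph{Step 3: every list is poor under $\cD_0$.} We claim that for all $\bt$ and $A$,
\begin{equation}\label{eq:null}
\frac1k\sum_{j=1}^k\min\{t,\ell(\bt;(j,A))\}\ge\frac W{1+2\alpha}.
\end{equation}
Call a component \emph{far} if $\dist(\phi_l,\Sigma)>\alpha$. If all components are far, the left side is $t$ and the claim holds. Otherwise, the soft-min is a convex combination of base losses of far components, each at least $t$, and the soft-min of the remaining components. Deleting the far components therefore cannot increase the left side. After deleting them, $-\alpha\le\phi_l^{(j)}\le1+\alpha$ for all remaining $l$ and all $j$.

We can write $f_{(j,A)}(\theta_l)=c_l-t\phi_l^{(j)}$ with $c_l$ independent of $j$. Let $a_l\propto e^{-c_l}$ sum to one, and put $q_j=\sum_la_l\bar\phi_l^{(j)}$, so that $\sum_jq_j=1$. The soft-min probabilities are $p_{jl}\propto a_l\exp(t\phi_l^{(j)})$. Moreover,
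\begin{align*}
\sum_la_le^{t\phi_l^{(j)}}\bar\phi_l^{(j)}&\le e^{t(1+\alpha)}q_j,\\
\sum_la_le^{t\phi_l^{(j)}}(1-\bar\phi_l^{(j)})&\ge e^{-t\alpha}(1-q_j).
\end{align*}
With $G=e^{t(1+2\alpha)}=(k-1)/W>1$, it follows that
\[
Y_j:=\sum_lp_{jl}\bar\phi_l^{(j)}\le\frac{Gq_j}{Gq_j+1-q_j}.
\]
The right side is concave in $q_j$. By Jensen's inequality,
\[
\frac1k\sum_jY_j\le\frac G{G+k-1}=\frac1{1+W}.
\]
By \eqref{eq:fl}, the $j$-th term in \eqref{eq:null} is at least $t(1-Y_j)$. The average is thus at least $tW/(1+W)$, which proves \eqref{eq:null}.

\emph{Step 4: the planted sample resembles $\cD_0$.} Draw $\mathbf v$ uniformly and then $n+1$ points from $\cD_{\mathbf v}$. The last point will serve as a test point. We bound the total variation distance $\mathrm{TV}$ between the law of these points and $\cD_0^{\otimes(n+1)}$.

The labels have the same law in both cases, so condition on them. The membership indicators of different groups are then independent under both laws. If label $l$ occurs $n_l$ times, let
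\[
P_l=k^{-n_l}(1-1/k)^{n+1-n_l}.
\]
Let $X_l$ count the vectors of $V_l$ that belong to $A_i$ exactly when $j_i=l$. The likelihood ratio of group $l$ is $X_l/(NP_l)$, and $X_l\sim\mathrm{Bin}(N,P_l)$ under $\cD_0$. By Cauchy--Schwarz, the distance for this group is at most
\[
\min\{1,(NP_l)^{-1/2}\}\le(NP_l)^{-\lambda},\qquad\lambda=\frac1{2\log_2k}.
\]
Averaging over the labels,
\[
\E P_l^{-\lambda}=\big(k^{\lambda-1}+(1-\tfrac1k)^{1-\lambda}\big)^{n+1}\le e^{\sqrt2(n+1)/k}.
\]
So $\mathrm{TV}\le kN^{-\lambda}e^{\sqrt2(n+1)/k}$. This is at most $\alpha$ as soon as
\[
\log N\ge2\log_2k\,\big(\log(k/\alpha)+\sqrt2(n+1)/k\big).
\]
The conditions on $d$ and $n$ imply this inequality, since $\log^2k=O(k)$.

\emph{Completing the proof.} Let $\hat\bt$ be computed from the first $n$ points. The variable $\min\{t,\ell(\hat\bt;z_{n+1})\}$ takes values in $[0,t]$. Under $\cD_0$, the label of $z_{n+1}$ is uniform and independent of $(\hat\bt,A_{n+1})$, so \eqref{eq:null} bounds the mean of this variable from below. Transferring to the planted law,
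\[
\E_{\mathbf v}\E\,\cL(\hat\bt)\ge\frac W{1+2\alpha}-\alpha t\ge(1-7\alpha)W .
\]
By Step 2, some $\mathbf v$ has expected excess loss at least $(1-14\alpha)W$. Dividing by $\beta$ gives (b).\hfill$\square$

\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}\label{lem:B}
Fix $j$ and numbers $\tau_l\ge5$, $l\ne j$, with $\sum_{l\ne j}\tau_le^{-\tau_l}\le4/3$. Let $u$ lie in the convex region where $t_l:=u_l-u_j\ge\tau_l$ for all $l\ne j$. Write $w=\nabla B(u)$ and $p_l=e^{-u_l}/\sum_ie^{-u_i}$.

(a) We have $-\omega(t_l)\le w_l<0$ for $l\ne j$, and $w_j=1+\sum_{l\ne j}|w_l|$.

(b) For $v\in\R^k$ and $\bar v=\sum_lp_lv_l$,
\[
\sum_{l\ne j}p_l(v_l-\bar v)^2\le v^\top\nabla^2B(u)v\le\sum_{l\ne j}t_le^{-t_l}(v_l-\bar v)^2 .
\]
In particular, $B$ is convex on this region, and strictly convex along every direction that is not a constant vector.
\end{lemma}

\emph{Proof of Lemma:} We may take $u_j=0$. Then $p_l\le1/(1+e^{t_l})$ for $l\ne j$, and $0\le B\le4/3$. Differentiation gives $w_l=p_l(1-u_l+B)$, so the weights sum to one and $w_l<0$ for $l\ne j$. Since $B\ge p_lt_l$,
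\[
-w_l\le p_l(t_l-1-p_lt_l).
\]
The right side increases in $p_l$ on $[0,2/5]$ and equals $\omega(t_l)$ at $p_l=1/(1+e^{t_l})$. This proves (a).

Differentiating again,
\[
v^\top\nabla^2B(u)v=\sum_lp_l(u_l-B-2)(v_l-\bar v)^2 .
\]
The upper bound follows at once. For the lower bound, let $Z=\sum_{l\ne j}e^{-t_l}=(1-p_j)/p_j$. Since $\sum_lp_l(v_l-\bar v)=0$, Cauchy--Schwarz gives
\[
p_j(v_j-\bar v)^2\le Z\sum_{l\ne j}p_l(v_l-\bar v)^2 .
\]
After this substitution, the coefficient of $p_l(v_l-\bar v)^2$ is $t_l-(B+2)(1+Z)$. It is at least $1$, because
\[
(B+2)(1+Z)=2+\sum_{l\ne j}(t_l+2)e^{-t_l}\le2+\tfrac75\cdot\tfrac43<4 .
\]
Finally, the lower bound in (b) vanishes only if $v$ is constant.\hfill$\square$

\begin{lemma}\label{lem:gap}
For all $u\in\R^k$, $0\le B(u)-\min_lu_l\le W_k$.
\end{lemma}

\emph{Proof of Lemma:} We may assume $\min_lu_l=u_1=0$, and then $B(u)\ge0$. The maximum of $(s-W)e^{-s}$ over $s$ is $e^{-W-1}$. Hence
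\[
\sum_l(u_l-W)e^{-u_l}\le-W+(k-1)e^{-W-1}=0,
\]
which says that $B(u)\le W$.\hfill$\square$

\begin{lemma}\label{lem:pack}
For $\eta\in(0,1)$, the space $\R^D$ contains a set $V$ of $\lfloor e^{\eta^2D/4}\rfloor$ unit vectors with pairwise inner products at most $\eta$. For $A\subseteq V$ and $v\in V\setminus A$, we have $1-\eta\le\dist(v,K_A)\le1$.
\end{lemma}

\emph{Proof of Lemma:} Draw the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair violates the condition with probability at most $e^{-\eta^2D/2}$. A union bound over the pairs proves existence. Every $v'\in K_A$ has $\langle v,v'\rangle\le\eta$, so $\|v-v'\|\ge\langle v,v-v'\rangle\ge1-\eta$. The upper bound holds because $0\in K_A$.\hfill$\square$

\end{document}
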